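# Regularization may not Explain Transfer: Necessary and Sufficient Conditions from the View of the Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) attribute the good transfer of models trained with adversarial examples or Gaussian noise to regularization. We determine how far this explanation reaches for linear feature extractors and convex margin losses. For each loss and each of the two procedures, one of two things happens. Either a single regularizer reproduces the learned feature on every data set, or there are domains on which the procedure transfers almost perfectly while regularization transfers at chance. The lower bound holds for the best of $e^{\Omega(d)}$ arbitrary regularizers in dimension $d$, even if they depend on the unlabeled sample. We also identify the losses on each side. Adversarial training is a regularization exactly for the exponential loss and the powers of the hinge loss. Gaussian noise is a regularization for the logistic loss, but for no power of the hinge loss. Only the exponential loss supports both explanations.

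## 1. Introduction

Adversarially trained feature extractors often transfer better than standard ones (Salman et al., 2020; Utrera et al., 2021). Xu et al. (2022) explain this in two steps. First, they bound the relative transfer loss by a pseudometric that decreases as the class of feature extractors shrinks. Second, they give conditions under which adversarial training and data augmentation act as regularizers.

The second step rests on local linearity or on Taylor expansions, and it leaves two questions open. *Can the transfer obtained by these procedures always be obtained by some regularizer? If not, when can it, and how much is lost otherwise?*

We show that the answer depends on the loss function, and that when the explanation fails it can fail completely.

**Technical contributions.**

- We prove a lower bound against arbitrary regularizers (Section 2). Unless the loss satisfies a self-similarity identity, there are domains on which augmented training has target error near $0$, while exponentially many regularizers all have target error near $1/2$. This holds for every attack norm and radius, with $O(d\log d)$ source samples.
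- We solve the identity for adversarial training and for Gaussian noise (Section 3). Every solution gives an exact equivalence with regularization, so the condition in the lower bound is necessary and sufficient.
- We deduce that the two procedures behave in opposite ways on the logistic and hinge losses (Section 4).

**Related Work.** Equivalences between robustness and regularization go back to El Ghaoui and Lebret (1997). Xu, Caramanis and Mannor (2009) treat the hinge loss with a budget shared across samples. Bertsimas and Copenhaver (2018) characterize when robust and penalized regression objectives agree. For attacks on individual samples, approximate or conditional equivalences are given by Suggala et al. (2019), Roth et al. (2020) and Ribeiro et al. (2023). Bungert et al. (2023) obtain an exact perimeter penalty, which depends on the labels. Deng et al. (2021) prove transfer gains under the linear loss, for which the attack adds exactly a norm penalty.

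The closest observation to ours is due to Goodfellow et al. (2015) and Galloway et al. (2018): an attack shifts the margins of a linear model, whereas weight decay rescales them. They compare with particular penalties. We rule out all regularizers, measure the failure by transfer, and classify the exceptions. Lower bounds against general regularizers were proved for stochastic gradient descent by Dauber et al. (2020).

The equivalences on the positive side are elementary, and several are known (Bishop, 1995; van der Maaten et al., 2013; Wager et al., 2013). Our contribution is the converse. We use the splitting of a loss into even and odd parts from Patrini et al. (2016). Lemma A.4 is in the spirit of the isolation lemma of Mulmuley et al. (1987). Exponential and power functions play a similar exceptional role in portfolio theory (Cass and Stiglitz, 1970).

## 2. Limits of Regularization for Domain Transferability

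Proofs for this section are in Appendix A.

**Notations.** Inputs lie in $\mathbb R^{1+d}$ and labels in $\{\pm1\}$. A feature extractor is $f_w(x)=\langle w,x\rangle$, and a fine-tuning function multiplies it by a scalar $g$. The source head is absorbed into $w$. Throughout, $Z\sim N(0,1)$.

A loss $\phi:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, tends to $0$ at $+\infty$, grows at most exponentially, and is differentiable at $0$ with $k_0:=-\phi'(0)>0$. We write
$$\ell_{\mathcal D}(w)=\mathbb E_{\mathcal D}\,\phi(y\langle w,x\rangle),\qquad \ell_T^*(w)=\inf_{g\in\mathbb R}\ell_{\mathcal D_T}(gw).$$
The fine-tuned 0-1 error $\mathrm{err}_T^*(w)$ is defined likewise, with ties counted as $1/2$. The zero head gives $\ell_T^*\le\phi(0)$ and $\mathrm{err}_T^*\le1/2$. The relative transfer loss of Xu et al. is $\tau(w)=\ell_T^*(w)-\ell_{\mathcal D_S}(w)$.

On a training distribution $P$, both procedures minimize
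$$R_P(w)=\mathbb E_P\,\phi_{\epsilon\|w\|_*}(y\langle w,x\rangle).$$

- For *adversarial training* with radius $\epsilon$ in a norm $\|\cdot\|$, we have $\phi_s(z)=\phi(z-s)$, and $\|\cdot\|_*$ is the dual norm.
- For *Gaussian noise* $N(0,\epsilon^2I)$, we have $\phi_s(z)=\mathbb E\phi(z+sZ)$, and $\|\cdot\|_*$ is Euclidean.

### 2.1 A Toy Example: A Feature that Only the Attack Reveals

Take the logistic loss and a hidden vector $v\in\{\pm1\}^d$. A source input is $(z,\xi)$, where $z$ is uniform on $\{0,1\}$ and $\xi$ is independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. The labels satisfy
$$\mathbb E[y\mid 0,\xi]=\tfrac12\langle v,\xi\rangle,\qquad \mathbb E[y\mid 1,\xi]=\tfrac12-\tfrac12\langle v,\xi\rangle .$$
The target has inputs $(0,\xi)$ and labels $\langle v,\xi\rangle$.

**Proposition 2.1.** *The function $\ell_{\mathcal D_S}$ does not depend on $v$. Nevertheless, $\ell_2$ adversarial training on $\mathcal D_S$ with any $\epsilon\in(0,1/4)$ gives $\ell_T^*=\mathrm{err}_T^*=0$.*

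The two groups of inputs carry opposite evidence about $v$. The clean loss weighs them equally, so the evidence cancels before any penalty is applied. The attack weighs them unequally. For general losses, and for finite samples, the clean loss does depend on $v$, and a different argument is needed.

### 2.2 Lower Bound for Arbitrary Regularizers

**Definition 2.2 (Regularizer).** A regularizer is a set $\mathcal W\subseteq\mathbb R^{1+d}$ with a function $\Gamma:\mathbb R\times\mathcal W\to\mathbb R$ that is continuous and strictly increasing in its first argument. Its *outputs* on $P$ are the minimizers of $\Gamma(\ell_P(w),w)$ over $\mathcal W$ that satisfy $\ell_P(w)\le\phi(0)$.

This covers function class constraints and additive or multiplicative penalties. No convexity or continuity in $w$ is required. The last condition discards models that fit worse than the zero model. It holds automatically for a constraint containing $0$ or a penalty minimized at $0$.

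We let regularizers depend on the training inputs. Their dependence on the labels must be limited, since otherwise $\mathcal W$ could consist of the desired answer alone.

**Definition 2.3 (Self-similarity).** Let $\psi_s(z)=-\phi_s'(z)-\phi_s'(-z)$ wherever the derivatives exist. The loss is *self-similar* for a procedure if for every $s>0$ there are $a_s>0$ and $b_s\ge0$ with
$$\psi_s(z)=a_s\,\psi_0(b_sz)\quad\text{for almost every }z.$$

The value $\psi_s(z)$ measures how strongly the gradient responds to the label of an input with score $z$. Self-similarity says that the procedure changes these weights only as a rescaling of the model would.

**Theorem 2.4.** *Let $\phi$ be admissible and not self-similar for the chosen procedure. For every $\eta\in(0,1)$ there are $c,C>0$ such that, for all $d\ge C$, all $\epsilon>0$ and every attack norm, there is a random pair $(\mathcal D_S,\mathcal D_T)$ with nonrandom input marginals and the following property.*

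*Let $P$ be $\mathcal D_S$, or the empirical distribution of $n$ source samples with $Cd\log d\le n\le e^{cd}$. Take any list of at most $e^{cd}$ regularizers, which may depend on the law of the pair and on the unlabeled sample. With probability at least $1-1/d$:*

1. *$R_P$ has a minimizer, and every minimizer $w$ satisfies*
$$\ell_{\mathcal D_S}(w)\le\eta,\qquad \ell_T^*(w)\le\eta,\qquad \mathrm{err}_T^*(w)\le\eta .$$
2. *Every output $w$ of every regularizer in the list satisfies*
$$\ell_T^*(w)\ge\phi(0)-\eta,\qquad \mathrm{err}_T^*(w)\ge\tfrac12-\eta .$$

**Interpretation:** The gap is as large as possible, up to $\eta$. Since the bound holds for the whole list at once, an oracle that knows both domains may select the regularizer and its hyperparameters using $cd$ bits. Selection based on $cd$ labeled target examples also fails, because their inputs admit at most $2^{cd}$ labelings.

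Both statements are optimal up to the constant $c$. In our construction, $2^d$ singleton classes suffice, and $O_\eta(d)$ examples suffice to learn the target from scratch.

### 2.3 Consequences for Relative Domain Transferability

Identify a class of feature extractors with the set $\mathcal W$ of its models, which is closed under scalar multiplication. The pseudometric of Xu et al. is
$$d_{\mathcal W}(\mathcal D_S,\mathcal D_T)=\sup_{w\in\mathcal W}\Big|\inf_g\ell_{\mathcal D_S}(gw)-\ell_T^*(w)\Big|.$$
Their Theorem 2.5 states that $\ell_T^*(w)\le\ell_{\mathcal D_S}(w)+d_{\mathcal W}(\mathcal D_S,\mathcal D_T)$ for $w\in\mathcal W$.

**Corollary 2.5.** *Take $P=\mathcal D_S$. On the event of Theorem 2.4, augmented training has $\tau\le\eta$, while every regularized output with source loss at most $\eta$ has $\tau\ge\phi(0)-2\eta$. For every nonempty, topologically closed class $\mathcal W$ that appears in the list as a constraint,*
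$$\min_{w\in\mathcal W}\ell_{\mathcal D_S}(w)+d_{\mathcal W}(\mathcal D_S,\mathcal D_T)\ge\phi(0)-\eta .$$

**Interpretation:** This contradicts no theorem of Xu et al. It shows that a function class can certify the transfer in this example only if it carries $\Omega(d)$ bits about the labels. That is the order of the description of the target itself.

## 3. When Is Augmented Training a Regularization?

We say that a procedure *is a regularization* for $\phi$ if the following holds for every dimension and every $\epsilon$. For each finitely supported input marginal there is a regularizer whose outputs, on every $P$ with that marginal, are the minimizers of $R_P$ up to positive scalings. Such scalings do not affect transfer, so this property excludes the conclusion of Theorem 2.4.

**Theorem 3.1 (Adversarial training).** *For an admissible loss and any choice of attack norms, adversarial training is a regularization if and only if*
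$$\phi(z)=Ae^{-\lambda z}\qquad\text{or}\qquad\phi(z)=A(1-\lambda z)_+^p$$
*for some $A,\lambda>0$ and $p\ge1$. In these cases the regularizer can be taken independent of the data. In all other cases the conclusion of Theorem 2.4 holds.*

**Theorem 3.2 (Gaussian noise).** *For an admissible loss, Gaussian noise is a regularization if and only if $\psi_0$ is almost everywhere a multiple of*
$$\cosh(\lambda z)\quad(\lambda\ge0)\qquad\text{or}\qquad \mathbb E|\lambda z+Z|^q\quad(\lambda,q>0).$$
*In all other cases the conclusion of Theorem 2.4 holds.*

The proofs are in Appendices B and C. The functions in Theorem 3.2 are analytic, whereas $\psi_0$ for a power of the hinge loss is not analytic at $1/\lambda$. For the exponential loss, $\psi_0$ is a multiple of $\cosh(\lambda z)$. This gives the following.

**Corollary 3.3.** *The exponential losses are the only admissible losses for which both procedures are regularizations.*

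**Interpretation:** Gaussian noise meets the moment conditions of Xu et al. (2022, Section 3), which were derived for the squared loss. Conditions on the augmentation alone cannot extend to a guarantee of equivalence for general losses.

## 4. Evaluation on Common Losses

In the table, "separated" means that the procedure can reach target error $\eta$ while regularization stays above $1/2-\eta$.

| Loss | Adversarial training | Gaussian noise |
|---|---|---|
| Exponential | regularization | regularization |
| Hinge, squared hinge | regularization | separated |
| Logistic (cross-entropy) | separated | regularization |
| Huberized hinge | separated | separated |
| Squared | separated | regularization |

The first four rows follow from Section 3; for the logistic loss, $\psi_0\equiv1$. The squared loss is not admissible and is treated in Remark A.6.

## 5. Conclusions

For linear feature extractors, regularization either reproduces augmented training exactly or can miss all of its benefit for transfer. The loss function decides which. Adversarial training with cross-entropy falls in the second case.

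Our comparison fixes the architecture and concerns exact minimizers. The hard domains are worst-case constructions with covariate shift. We make no claim about the size of the gap on natural data, or about equivalences for deep networks.

# Appendix

## A. Proofs

**Proposition A.1 (Proposition 2.1 Restated).** *In the toy example, $\ell_{\mathcal D_S}$ is independent of $v$, and adversarial training transfers perfectly.*

*Proof.* Write $w=(t,u)$. We have $\phi(z)=\log(2\cosh(z/2))-z/2$ and $\mathbb E[yx]=(1/4,0)$. Hence
$$\ell_{\mathcal D_S}(w)=\mathbb E\log\big(2\cosh(\langle w,x\rangle/2)\big)-t/8,$$
which does not involve $v$.

The inputs that occur with both labels span $\mathbb R^{1+d}$, so $R=R_{\mathcal D_S}$ is coercive and has a minimizer $(t,u)$. The derivative of $R$ at $0$ in the direction $(1,0)$ is $-(1/4-\epsilon)/2<0$. Jensen's inequality then gives $\phi(0)>R(t,u)\ge\phi(t/4)$, so $t>0$.

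Set $u_i$ to zero, keep the other coordinates, and let $s>0$ be $\epsilon$ times the resulting norm. At this point
$$\partial_{u_i}R=-\frac{v_i}{8d}\big(\psi_s(0)-\psi_s(t)\big),\qquad \psi_s(z)=1+\frac{\sinh s}{\cosh s+\cosh z}.$$
The derivative has sign $-v_i$, so convexity gives $v_iu_i>0$. All target margins are therefore positive, and we let $g\to\infty$. ∎

The proof of Theorem 2.4 needs three lemmas.

**Lemma A.2.** *For an admissible loss and either procedure:*

1. *$\phi_s(z)$ is continuous and jointly convex in $(z,s)$, and nondecreasing in $s\ge0$.*
2. *$\phi_s(z)\ge\phi(z)\ge k_0\max(-z,0)$, $\psi_s\ge k_0$, and $\phi_s(z)\to0$ as $z\to\infty$.*
3. *For each $s>0$ there are $\bar z,\lambda>0$ such that $t\mapsto\phi_{s|t|}(t\bar z)+\lambda t$ has the unique minimizer $t=1$.*

*Proof.* Parts 1 and 2 follow from convexity and monotonicity of $\phi$, Jensen's inequality and dominated convergence. The function in part 3 is convex, so a strict local minimum suffices.

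For adversarial training and $\lambda'\in(0,k_0)$, the function $\phi(z)+\lambda'z$ is coercive and its minimizers are positive. They form a nondegenerate interval for at most countably many $\lambda'$. Choose $\lambda'$ with a unique minimizer $z_*$, and take $\bar z=z_*+s$ and $\lambda=\lambda'z_*$.

For Gaussian noise, $t\mapsto\mathbb E\phi(t(\bar z+sZ))$ is strictly convex on $t>0$, because $\phi$ is not affine on $(0,\infty)$. Its derivative at $1$ is a positive multiple of
$$\int x\phi'(x)\,e^{-x^2/2s^2}e^{x\bar z/s^2}\,dx .$$
As $\bar z\to\infty$, the integral over $x<0$ stays bounded and the integral over $x>0$ tends to $-\infty$. Take $\bar z$ large and let $-\lambda$ be the derivative. ∎

**Lemma A.3.** *Let the target have inputs $(0,\xi)$ with $\xi\sim N(0,I_d)$ and labels $\mathrm{sign}\langle v,\xi\rangle$. For $w=(t,u)$, let $\varrho$ be the cosine between $u$ and $v$, with $\varrho=0$ if $u=0$. Then*
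$$\mathrm{err}_T^*(w)=\frac{\arccos|\varrho|}{\pi},\qquad \ell_T^*(w)\ge\phi(0)\frac{1-|\varrho|}{1+|\varrho|},$$
*and $\ell_T^*(w)\to0$ as $\varrho\to1$, uniformly in $d$.*

*Proof.* The case $u=0$ is immediate, and the first formula follows from rotation invariance. The normalized margin $X=y\langle u,\xi\rangle/\|u\|_2$ has the law of $\varrho|Z|+\sqrt{1-\varrho^2}\,Z'$, where $Z'$ is an independent copy of $Z$. With $\mu=\sqrt{2/\pi}$, we have $\mathbb E|X|=\mu$ and $\mathbb EX=\varrho\mu$.

For $L=\mathbb E\phi(gX)$, the tangent at $0$ and Lemma A.2(2) give
$$L\ge\phi(0)-k_0|g|\mu|\varrho|,\qquad L\ge k_0|g|\mu(1-|\varrho|)/2 .$$
Eliminating $|g|$ gives the lower bound. For the limit, fix $g$ so large that $\mathbb E\phi(g|Z|)$ is small, and apply dominated convergence. ∎

The next lemma says that the approximate descent directions of an arbitrary function at a Gaussian point form a small set. We use two standard facts about a 1-Lipschitz function $f$ (Boucheron et al., 2013, Theorems 5.6 and 6.10). Under the standard Gaussian measure, each tail of $f-\mathbb Ef$ at $x$ is at most $e^{-x^2/2}$. Under uniform signs, the upper tail is at most $e^{-x^2/8}$ if $f$ is also convex.

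**Lemma A.4 (Isolation).** *Let $\theta\in(0,1)$, $\kappa=\theta^2/32$, and identify $\mathbb R^N$ with $\mathbb R^{d'\times K}$. For a Borel function $F:\mathbb R^N\to[-\infty,\infty]$, let $S(g)$ be the set of unit vectors $a$ such that*
$$F(g')<F(g)\quad\text{for almost every }g'\text{ with }\langle a,g'-g\rangle>\kappa\sqrt N .$$
*Let $G$ be standard Gaussian and let $v\in\{\pm1\}^{d'}$ be uniform and independent of $G$. With probability at least $1-(5+2K)e^{-\theta^2N/8}$,*
$$\Big|\sum_i a_{il}v_i\Big|\le3\theta\sqrt N\qquad\text{for all }a\in S(G)\text{ and }l\le K.$$

*Proof.* The graph of $S$ is Borel by Fubini's theorem, so the suprema below are Lebesgue measurable. Let $\mathsf w(g)=\mathbb E\sup_{a\in S(g)}\langle a,Y\rangle$ for a standard Gaussian vector $Y$, and put
$$\mathcal B=\{g:\ \|g\|_2\le2\sqrt N,\ \mathsf w(g)>\theta\sqrt N\},\qquad p=e^{-\theta^2N/8}.$$
Let $\lambda=\theta/8$ and $\varrho=\sqrt{1-\lambda^2}$, and fix $g\in\mathcal B$. With probability at least $1-p$, some $a$ in a fixed countable dense subset of $S(g)$ has $\langle a,Y\rangle>\theta\sqrt N/2$. For $g'=\varrho g+\lambda Y$ this gives
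$$\langle a,g'-g\rangle>(\lambda\theta/2-2\lambda^2)\sqrt N=\kappa\sqrt N .$$
Thus $F(\varrho g+\lambda Y)<F(g)$ with probability at least $1-p$.

Take $M=\lceil1/(2p)\rceil$ and $G^k=\sqrt\varrho\,Y^0+\sqrt{1-\varrho}\,Y^k$ for $1\le k\le M$, with independent standard Gaussian $Y^k$. Given $G^1=g$, each other $G^k$ has the law of $\varrho g+\lambda Y$. Exchangeability and a union bound give
$$\frac1M\ \ge\ \Pr\big[F(G^1)>F(G^k)\text{ for all }k\ge2\big]\ \ge\ \Pr[G\in\mathcal B]\,\big(1-(M-1)p\big).$$
Hence $\Pr[G\in\mathcal B]\le4p$. Since $\Pr[\|G\|_2>2\sqrt N]\le p$, we have $\mathsf w(G)\le\theta\sqrt N$ with probability at least $1-5p$.

Fix such a $G$ with $S(G)$ nonempty. The function $f_l(v)=\sup_{a\in S(G)}\sum_ia_{il}v_i$ is convex and 1-Lipschitz. Conditioning $Y$ on the signs of its $l$-th column and using Jensen's inequality gives $\mathbb Ef_l\le\sqrt{\pi/2}\,\mathsf w(G)$. So each of the $2K$ quantities $f_l(\pm v)$ exceeds $3\theta\sqrt N$ with probability at most $p$. ∎

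**Theorem A.5 (Theorem 2.4 Restated).** *If $\phi$ is admissible and not self-similar, there is a random pair of domains satisfying both conclusions of Theorem 2.4.*

*Proof.* We hide $v$ in the source labels beneath a much larger random term. This term cancels in the augmented objective near its optimum. It does not cancel in the clean loss at any scale that a regularizer can use.

Fix $s>0$ at which self-similarity fails. The target will be that of Lemma A.3. Fix $\delta\in(0,1/4)$ so small that $\varrho\ge1-2\delta$ implies the target bounds in conclusion 1, and $|\varrho|\le3\delta$ implies those in conclusion 2. All constants in Steps 1–5 depend only on $\phi$, the procedure and $\eta$, and are chosen in the order written.

**Step 1: anchors.** Three source inputs will control the first coordinate $t$ of the model. Put
$$p_1(t)=\tfrac12\big[\phi_{s|t|}(t\bar z_1)+\phi_{s|t|}(-t\bar z_1)\big],\quad p_2(t)=\phi_{s|t|}(t\bar z_2),\quad p_3(t)=\phi_{s|t|}(t\bar z_3).$$
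Take $\bar z_2,\lambda_2$ from Lemma A.2(3). Choose $\bar z_1>\bar z_2$ with $p_1(1)\ge\phi(0)+4$. Then $p_1$ has a subgradient $\lambda_1\ge4$ at $1$. Define
$$\bar\omega=\frac{2\lambda_1}{\lambda_2},\qquad V_0=p_1(1)+\bar\omega p_2(1)+1,\qquad E=\frac{4V_0}{\eta},$$
$$\bar W=2+\bar\omega+E,\qquad T=\frac{4\bar W\phi(0)}{k_0\bar z_1}.$$
Choose $\bar z_3>\bar z_1$ with $Ep_3\le1/2$ on $[1/2,3/2]$.

**Step 2: probes.** Fix $t_0\in[-T,T]$. For all but countably many $z>0$, the function $\phi$ is differentiable at $\pm t_0z$ and $\phi_s$ is differentiable at $\pm z$. By the choice of $s$, the ratio $\psi_0(t_0z)/\psi_s(z)$ is not constant on these points. So there are two of them, $z$ and $z'$, and numbers $q,q'$ with
$$q\psi_s(z)+q'\psi_s(z')=0,\qquad q\psi_0(t_0z)+q'\psi_0(t_0z')=1 .$$
Subgradients of a convex function converge at each point of differentiability. Therefore $\frac1{2u}\int_{-u}^u\psi_0(tz+x)\,dx\to\psi_0(t_0z)$ as $(t,u)\to(t_0,0)$, and likewise for $z'$.

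Compactness of $[-T,T]$ now gives distinct points $z_1,\dots,z_J$, vectors $q_1,\dots,q_K\in\mathbb R^J$ and $r_0\in(0,1]$ with the following properties. Write
$$\Psi=\big(\psi_s(z_j)\big)_{j\le J},\qquad \bar\psi(t,u)=\Big(\frac1{2u}\int_{-u}^u\psi_0(tz_j+x)\,dx\Big)_{j\le J}.$$
Then $\langle q_l,\Psi\rangle=0$ for $1\le l\le K$, and for each $|t|\le T$ some such $l$ satisfies
$$|\langle q_l,\bar\psi(t,u)\rangle-1|\le\delta\qquad\text{for all }0<|u|\le r_0. \tag{1}$$
Put $q_0=\Psi/\|\Psi\|_2^2$. Let $C_0\ge1$ bound $|\langle q_l,\bar\psi(t,u)\rangle|$ in this range for $0\le l\le K$.

**Step 3: hidden variables.** Put $\theta=\delta/(3KC_0)$, $\kappa=\theta^2/32$ and $\alpha=\kappa/(8C_0)$. Choose $\nu\in(0,\delta^2]$ with binary entropy at most $\theta^2/64$ nats.

Let $v_i\in\{\pm1\}$ be uniform and $G_i\sim N(0,I_K)$, all independent. Choose $M$ with $\Pr[\|G_i\|_2>M]\le\nu/4$, and define
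$$m_i=\gamma\Big(\alpha v_iq_0+\mathbf 1\{\|G_i\|_2\le M\}\sum_{l=1}^KG_{il}q_l\Big).$$
Here $\gamma>0$ is small enough that always $m_i\in[-1/2,1/2]^J$. The possible pairs $(m_i,v_i)$ form a compact set $\mathcal M$, and $\langle m,\Psi\rangle=\gamma\alpha v$ for all $(m,v)\in\mathcal M$.

**Step 4: one block.** A convex function has a second-order expansion almost everywhere. Choose $z_0$ so that $\phi_s$ has one at $\pm z_0$. For $B>1$ and scalar $u$, define
$$h_m(t,u;\sigma)=\frac14\sum_{y,\zeta=\pm1}\Big[\phi_\sigma\big(y(tz_0+\zeta Bu)\big)+\sum_{j=1}^J(1+y\zeta m_j)\,\phi_\sigma\big(y(tz_j+\zeta u)\big)\Big].$$
The function $h_m(t,u):=h_m(t,u;s|t|)$ is jointly convex, and coercive in $u$. Its value at $u=0$ depends on neither $m$ nor $B$. Choose $\beta>0$ with $\beta(J+1)\le1$ and $\beta h_m(t,0)\le1/2$ on $[1/2,3/2]$. For the clean loss, collecting the terms in $m$ gives
$$h_m(t,u;0)=h_0(t,u;0)-\tfrac12u\,\langle m,\bar\psi(t,u)\rangle . \tag{2}$$

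We next choose $B$. Write $h_m(1,u)=H(Bu)+\chi_m(u)$, where $H$ collects the terms with $z_0$. Then $H$ is even, convex and coercive, with $H(x)-H(0)=O(x^2)$. Uniformly over $\mathcal M$,
$$\chi_m(vu)=\chi_m(0)-\varsigma u+o(|u|),\qquad \varsigma=\gamma\alpha/2 .$$
Let $\rho=1+\delta$, and let $D(x)$ be the secant slope of $H$ on $[x,\rho x]$. This function is continuous, nonnegative and nondecreasing on $x>0$. It is $O(x)$ near $0$ and positive for large $x$.

There is a bounded sequence $x_k>0$ with
$$0<D(\rho x_k)\to0,\qquad D(x_k)\le\rho^{-1/2}D(\rho x_k).$$
Indeed, if $D$ vanishes exactly on $(0,x_*]$, take $\rho x_k\downarrow x_*$. If $D>0$ everywhere, the last inequality holds for arbitrarily small $x$. Otherwise $D(\rho^{-k}x)\ge\rho^{-k/2}D(x)$ for some $x$ and all $k$, contrary to $D(x)=O(x)$.

Put $B=\rho^{1/4}\varsigma/D(\rho x_k)$ and $r=x_k/B$, so that $B\to\infty$ and $r\to0$ as $k\to\infty$. The secant slope of $u\mapsto h_m(1,vu)$ is at most $(\rho^{-1/4}-1)\varsigma+o(1)$ on $[r,\rho r]$. It equals $(\rho^{1/4}-1)\varsigma+o(1)$ on $[\rho r,\rho^2r]$. Fix $k$ so large that the first slope is negative and the second positive throughout $\mathcal M$, and
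$$B>\max\Big\{1,\ \frac{16\bar W\phi(0)}{\beta k_0\nu r_0}\Big\}.$$
By compactness there is $\delta_1\in(0,1/2)$ such that, for all $(m,v)\in\mathcal M$ and $|t-1|\le\delta_1$,
$$(1+\delta_1)h_m(t,v\rho r)+\delta_1\le(1-\delta_1)\min\{h_m(t,vr),\,h_m(t,v\rho^2r)\}. \tag{3}$$

**Step 5: placing the optimum at $t=1$.** Let $\underline h_m(t)=\min_uh_m(t,u)$. The convex function $Ep_3+\beta\,\mathbb E\underline h_{m_1}$ takes values in $[0,1]$ on $[1/2,3/2]$, so its subgradients at $1$ lie in $[-2,2]$. After adding $p_1$, it has a subgradient $\lambda'\in(0,2\lambda_1]$ at $1$. Put $\omega=\lambda'/\lambda_2\le\bar\omega$ and
$$V=p_1+\omega p_2+Ep_3+\beta\,\mathbb E\underline h_{m_1}.$$
For $t\ne1$, Lemma A.2(3) gives
$$V(t)-V(1)\ge\omega\big[p_2(t)+\lambda_2t-p_2(1)-\lambda_2\big]>0.$$
Let $\Delta=\min_\pm V(1\pm\delta_1)-V(1)>0$. Let $L_0$ be a Lipschitz constant of $\phi$ on $\{|x|\le T\max_{0\le j\le J}|z_j|+Br_0\}$. Fix
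$$0<\delta_2<\min\Big\{\delta_1,\ \frac{\Delta}{16V_0},\ \frac{\gamma\kappa}{16(J+1)BL_0}\Big\}.$$

**Step 6: the domains.** The source has the following inputs $(z,\xi)$, for $i\le d$, $1\le j\le J$ and $\zeta=\pm1$. The weights are divided by their sum $W=1+\omega+E+\beta(J+1)\in[E,\bar W]$.

| Input | Weight | Mean label |
|---|---|---|
| $(\bar z_1,0)$ | $1$ | $0$ |
| $(\bar z_2,0)$ | $\omega$ | $1$ |
| $(\bar z_3,0)$ | $E$ | $1$ |
| $(z_0,\zeta Be_i)$ | $\beta/(2d)$ | $0$ |
| $(z_j,\zeta e_i)$ | $\beta/(2d)$ | $\zeta m_{ij}$ |

An *atom* is a labeled point of positive mass, and *block $i$* consists of the atoms involving $e_i$. The target is that of Lemma A.3. Neither input marginal depends on $(v,G)$.

To accommodate the given norm and radius, put $\iota=\epsilon\|(1,0)\|_*/s$. In both domains, embed $(z,\xi)$ as $x=\iota(z,\Lambda\xi)$, and write models as $w=\iota^{-1}(t,u/\Lambda)$. Then $\langle w,x\rangle=tz+\langle u,\xi\rangle$. As $\Lambda\to\infty$, we have $\epsilon\|w\|_*\to s|t|$ uniformly for bounded $(t,u)$. We use the coordinates $(t,u)$ from now on.

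Let $R_P^\infty$ be $R_P$ with $\epsilon\|w\|_*$ replaced by $s|t|$. Choose $\Lambda$ so large that every distribution $P$ on the atoms satisfies
$$W|R_P-R_P^\infty|<\frac{\beta\delta_2}{2d}\qquad\text{for }|t|\le T+1,\ \|u\|_\infty\le d+\rho^2r. \tag{4}$$
Define the convex function
$$V_d(t)=\min_uWR^\infty_{\mathcal D_S}(t,u)=p_1(t)+\omega p_2(t)+Ep_3(t)+\frac\beta d\sum_i\underline h_{m_i}(t).$$

For large $C$, the following events hold together with probability at least $1-1/(2d)$.

- **(E1)** The mass of every atom under $P$ is within a factor $1\pm\delta_2$ of its mass under $\mathcal D_S$.
- **(E2)** $|V_d-V|\le\Delta/4$ at $1$ and at $1\pm\delta_1$.
- **(E3)** At most $\nu d/2$ indices have $\|G_i\|_2>M$.

For (E1), apply the Chernoff bound to the $O(d)$ atoms, each of mass $\Omega(1/d)$. The other two follow from Hoeffding's inequality.

On (E1), if $\ell_P(t,u)\le\phi(0)$ then $W\ell_{\mathcal D_S}(t,u)\le2\bar W\phi(0)$. By Lemma A.2(2), the first row of the table contributes at least $k_0\bar z_1|t|/2$ to the left side, and the fourth contributes at least $\beta k_0B\|u\|_1/(4d)$. Hence
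$$\ell_P(t,u)\le\phi(0)\quad\Longrightarrow\quad |t|\le T,\quad\|u\|_1\le\nu r_0d/2 . \tag{5}$$

**Step 7: augmented training succeeds.** Work on (E1) and (E2). We have $R_P\ge\ell_P$ and $R_P(0)=\phi(0)$. By (5), minimizers exist, and every minimizer $(\hat t,\hat u)$ lies in the range of (4).

Let $u^\circ$ attain $V_d(1)$. By (3) and convexity, $\|u^\circ\|_\infty\le\rho^2r$. Then (E1) and (4) give
$$(1-\delta_2)V_d(\hat t)-\delta_2\le WR_P(\hat t,\hat u)\le WR_P(1,u^\circ)\le(1+\delta_2)V_d(1)+\delta_2. \tag{6}$$
Since $V_d(1)\le V_0$, the right side is at most $2V_0$. Thus $\ell_{\mathcal D_S}(\hat t,\hat u)\le2R_P(\hat t,\hat u)\le4V_0/E=\eta$.

Inequality (6) also gives $V_d(\hat t)-V_d(1)\le8\delta_2V_0<\Delta/2$. By (E2) and convexity, $|\hat t-1|<\delta_1$.

Now vary only the coordinate $u_i$. By (3) and (E1), the value of $WR_P^\infty$ at $u_i=v_i\rho r$ is smaller than its values at $v_ir$ and $v_i\rho^2r$ by at least $\beta\delta_1/d$. By (4), both comparisons remain strict for $R_P$. Convexity gives $r<v_i\hat u_i<\rho^2r$ for every $i$. The cosine between $\hat u$ and $v$ is therefore at least $\rho^{-2}\ge1-2\delta$, which proves conclusion 1.

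**Step 8: every regularizer fails.** Decompose
$$\ell_P(t,u)=\int\phi(tx)\,dQ_P(x)+\sum_iL_i^P(t,u_i).$$
Here $Q_P$ is the law of $yz$ under $P$, and $L_i^P$ is the loss on block $i$ minus its value at $u_i=0$. For an empirical distribution, $Q_P$ has at most $(n+1)^{2J+6}$ possible values. For $P=\mathcal D_S$ it has one.

Fix a triple consisting of an index in the list, a set $I\subseteq[d]$ with $|I|\le\nu d$, and a possible value $Q$. Condition on the sample inputs, on $(v_i,G_i)_{i\in I}$, and on the sample labels in the blocks of $I$. This determines the regularizer $(\mathcal W,\Gamma)$ and the functions $L_i^P$ for $i\in I$. It leaves the law of $(v_i,G_i)_{i\notin I}$ unchanged. We do not condition on $Q_P=Q$.

Put $N=K(d-|I|)\ge d/2$ and $\mu=\beta\gamma/(2dW)$, and let
$$\mathcal W_I=\{(t,u)\in\mathcal W:\ |t|\le T,\ |u_i|\le r_0\text{ for all }i\notin I\}.$$
For $w\in\mathcal W_I$, define $A(w)\in\mathbb R^N$ by $A_{il}(w)=u_i\langle q_l,\bar\psi(t,u_i)\rangle$ for $i\notin I$ and $1\le l\le K$, with value $0$ if $u_i=0$. By (1),
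$$\tfrac12\|u_{I^c}\|_2\le\|A(w)\|_2\le C_0\sqrt K\,\|u_{I^c}\|_2 . \tag{7}$$
For $g\in\mathbb R^N$, define
$$L(w)=\int\phi(tx)\,dQ(x)+\sum_{i\in I}L_i^P(t,u_i)+\frac{\beta}{dW}\sum_{i\notin I}\big[h_0(t,u_i;0)-h_0(t,0;0)\big],$$
$$U(w,g)=L(w)-\mu\langle A(w),g\rangle+\tfrac12\mu\kappa\sqrt N\,\|A(w)\|_2,$$
$$F(g)=\inf_{w\in\mathcal W_I}\Gamma\big(U(w,g),w\big).$$
The function $F$ is fixed by the conditioning. It is an infimum of continuous functions, hence Borel. Apply Lemma A.4 to $F$, $G_{I^c}$ and $v_{I^c}$. Its conclusion fails with probability at most $(5+2K)e^{-\theta^2d/16}$.

The number of triples is at most
$$e^{cd}\cdot e^{\theta^2d/64}\cdot(e^{cd}+1)^{2J+6}\le e^{\theta^2d/32}$$
for small $c$ and large $d$. So the conclusion of Lemma A.4 holds for all triples with probability at least $1-1/(2d)$. Work on this event together with (E1)–(E3).

Let $\hat w=(\hat t,\hat u)$ be an output of a listed regularizer. Take $Q=Q_P$ and
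$$I=\{i:\ |\hat u_i|>r_0\ \text{ or }\ \|G_i\|_2>M\}.$$
By (5) and (E3), $|I|\le\nu d$ and $\hat w\in\mathcal W_I$. For every $w\in\mathcal W_I$, equation (2), (E1) and (7) give
$$\begin{aligned}\big|\ell_P(w)-L(w)+\mu\langle A(w),G_{I^c}\rangle\big|&\le\mu\Big(\alpha C_0+\frac{2(J+1)BL_0\delta_2}{\gamma}\Big)\|u_{I^c}\|_1\\&\le\tfrac14\mu\kappa\|u_{I^c}\|_1\le\tfrac12\mu\kappa\sqrt N\,\|A(w)\|_2 .\end{aligned}$$
The first term in parentheses accounts for $v$, and the second for sampling. Equivalently,
$$U(w,G_{I^c})-\mu\kappa\sqrt N\,\|A(w)\|_2\le\ell_P(w)\le U(w,G_{I^c}). \tag{8}$$

Suppose $A(\hat w)\ne0$, and let $a=A(\hat w)/\|A(\hat w)\|_2$. If $\langle a,g'-G_{I^c}\rangle>\kappa\sqrt N$, the left inequality in (8) gives $U(\hat w,g')<\ell_P(\hat w)$. Strict monotonicity of $\Gamma$, optimality of $\hat w$ and the right inequality in (8) then give
$$F(g')<\Gamma(\ell_P(\hat w),\hat w)=\inf_{w\in\mathcal W_I}\Gamma(\ell_P(w),w)\le F(G_{I^c}).$$
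Hence $a\in S(G_{I^c})$. By Lemma A.4 and (7), for every $l$,
$$\Big|\sum_{i\notin I}A_{il}(\hat w)v_i\Big|\le3\theta KC_0\sqrt d\,\|\hat u\|_2=\delta\sqrt d\,\|\hat u\|_2 .$$
This also holds if $A(\hat w)=0$.

Choose $l$ as in (1) for $\hat t$. Replacing $A_{il}(\hat w)$ by $\hat u_i$ changes the sum by at most $\delta\sqrt d\,\|\hat u\|_2$. The indices in $I$ contribute at most $\sqrt{\nu d}\,\|\hat u\|_2\le\delta\sqrt d\,\|\hat u\|_2$ to $|\langle\hat u,v\rangle|$. Altogether $|\langle\hat u,v\rangle|\le3\delta\sqrt d\,\|\hat u\|_2$, which proves conclusion 2. ∎

*Proof of Corollary 2.5.* The bounds on $\tau$ follow from its definition. By (5), $\ell_{\mathcal D_S}$ attains its minimum on $\mathcal W$. Since $0\in\mathcal W$, a minimizer is an output. Apply conclusion 2 and the inequality of Xu et al. to it. ∎

**Remark A.6 (Squared loss).** For $\phi(z)=(1-z)^2$, Gaussian noise adds the penalty $\epsilon^2\|w\|_2^2$. Adversarial training has $\phi_s(z)=(|1-z|+s)^2$, so $\psi_0\equiv4$ and $\psi_s(z)=4+4s\mathbf 1\{|z|<1\}$. Self-similarity fails at $s=1/4$, where Lemma A.2(3) holds with $\bar z=1/2$ and $\lambda=3/8$.

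Parts 1 and 2 of that lemma also hold, except for the limit at $+\infty$. Steps 1–8 use this limit only for the third anchor, whose sole purpose is to make the source loss small. Taking $E=0$ leaves both cosine estimates intact, and hence both bounds on $\mathrm{err}_T^*$.

## B. Adversarial Training: The Exceptional Losses

**Lemma B.1.** *An admissible loss that is self-similar for adversarial training is exponential or a power of the hinge loss.*

*Proof.* Let $k(z)=-\phi'(-z)$, taking the average of the one-sided derivatives at kinks, and normalize $k(0)=1$. Then $k$ is nonnegative, nondecreasing and integrable at $-\infty$. Self-similarity reads
$$k(s+z)+k(s-z)=a_s\big[k(b_sz)+k(-b_sz)\big]. \tag{9}$$
Each side equals the average of its one-sided limits in $z$, so (9) holds for every $z$. Taking $z=0$ gives $a_s=k(s)$.

*Bounded $k$.* Let $z\to\infty$ in (9). If $b_s=0$ we get $k(\infty)=2k(s)$, which is impossible for large $s$. If $b_s>0$ we get $k(s)=1$. Hence $k=1$ on $[0,\infty)$, every $b_s$ is positive, and
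$$k(s-z)=k(-b_sz)\qquad(z\ge0).$$
Let $x_0=\sup\{x\ge0:k(-x)=1\}<\infty$. Comparing where the two sides drop below $1$ gives $s+x_0=x_0/b_s$. So $x_0>0$, and $b_s\to0$ as $s\to\infty$.

For $x>0$, the choice $z=(x_0+x)/b_s$ gives $k(-x_0-x)=k(-x_0-x/b_s)$, and the right side tends to $0$. Thus $k$ is a step at $-x_0$, and $\phi$ is a hinge loss.

*Unbounded $k$.* Now (9) forces $b_s>0$. With $T_s(z)=s+z/b_s$, it becomes
$$k(T_s(z))+k(T_s(-z))=k(s)\big[k(z)+k(-z)\big]. \tag{10}$$
Write $f\sim g$ if $f-g$ is integrable near $+\infty$. This relation is preserved by increasing affine substitutions. Since $k$ is integrable at $-\infty$, (10) gives $k\circ T_s\sim k(s)k$. Therefore
$$k\circ T_s\circ T_r\sim k(s)k(r)\,k\sim k\circ T_r\circ T_s .$$
The two compositions of affine maps differ by a constant $h$, so $k(\cdot+h)\sim k$. If $h\ne0$, this is impossible, because
$$\int_0^x\big[k(z+h)-k(z)\big]dz=\int_x^{x+h}k-\int_0^hk$$
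is unbounded as $x\to\infty$. So the maps $T_s$ commute.

Evaluating at $0$ shows that $(1/b_s-1)/s$ is a constant $\lambda$. It is nonnegative since every $b_s$ is positive. Hence $T_s(z)=s+z+\lambda sz$ and $T_s\circ T_r=T_{s+r+\lambda sr}$. As $k$ is not integrable at $+\infty$, we obtain
$$k(s+r+\lambda sr)=k(s)k(r)\qquad(s,r\ge0).$$
This is Cauchy's equation for the monotone function $\log k$, in the variable $s$ if $\lambda=0$ and in $\log(1+\lambda s)$ otherwise. So on $[0,\infty)$ we have $k(s)=e^{qs}$ or $k(s)=(1+\lambda s)^q$, respectively, with $q>0$.

By (10), the identity $k(T_s(z))=k(s)k(z)$ extends to negative $z$. If $1+\lambda z>0$, then $T_s(z)\ge0$ for large $s$, so the same formula holds for $k(z)$. When $\lambda>0$, monotonicity gives $k=0$ on $(-\infty,-1/\lambda]$. Integrating $k$ completes the proof. ∎

*Proof of Theorem 3.1.* For $\phi(z)=Ae^{-\lambda z}$,
$$R_P(w)=e^{\lambda\epsilon\|w\|_*}\,\ell_P(w).$$
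For $\phi(z)=A(1-\lambda z)_+^p$, the map $w\mapsto w'=w/(1+\lambda\epsilon\|w\|_*)$ is a bijection onto $\{\lambda\epsilon\|w'\|_*<1\}$, and
$$R_P(w)=\frac{\ell_P(w')}{(1-\lambda\epsilon\|w'\|_*)^p}.$$
Both right sides define data-independent regularizers. Their minimizers have clean loss at most $R_P(0)=\phi(0)$, so they are outputs.

For every other admissible loss, Lemma B.1 shows that Theorem 2.4 applies. With a list of length one and $\eta<1/4$, that theorem rules out being a regularization. ∎

## C. Gaussian Noise: The Exceptional Losses

**Lemma C.1.** *If an admissible loss is self-similar for Gaussian noise, then $\psi_0$ has one of the forms in Theorem 3.2.*

*Proof.* Here $\psi_s(z)=\mathbb E\psi_0(z+sZ)$. Assume $\psi_0$ is not almost everywhere constant. Then some $b_s$ is positive, since $\psi_s\to\psi_0$ almost everywhere as $s\to0$. So $\psi_0$ agrees almost everywhere with a rescaling $\psi$ of a Gaussian convolution. In particular, $\psi$ is even and analytic, and each of its derivatives grows at most exponentially.

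Choose $m\ge2$ with $\psi^{(m)}(0)\ne0$. Then
$$a_s=\psi_s(0)/\psi(0),\qquad a_sb_s^m=\psi_s^{(m)}(0)/\psi^{(m)}(0).$$
The expansion $\psi_s^{(j)}=\psi^{(j)}+\frac{s^2}2\psi^{(j+2)}+o(s^2)$ gives $a_s=1+\alpha s^2/2+o(s^2)$ and $b_s=1+\beta s^2/2+o(s^2)$ for some real $\alpha,\beta$. Comparing terms of order $s^2$ in the self-similarity identity yields $\psi''=\alpha\psi+\beta z\psi'$. Since $\psi'(0)=0$,
$$\psi'(z)=\alpha\int_0^ze^{\beta(z^2-x^2)/2}\,\psi(x)\,dx .$$

Recall that $\psi\ge k_0$. For $z\ge1$, restricting to $[z-1/z,z]$ shows that the integral is at least $k_0e^{-|\beta|}/z$. So $\alpha<0$ would make $\psi$ eventually negative, and $\alpha=0$ would make it constant. Thus $\alpha>0$. If $\beta>0$, then $\psi'$ would grow at least like $e^{\beta z^2/2}$, so $\beta\le0$.

For $\beta=0$, the solution is a multiple of $\cosh(\sqrt\alpha z)$. For $\beta=-\lambda^2<0$, put $q=\alpha/\lambda^2$ and $U(x)=\mathbb E|x+Z|^q$. The function $h^{q/2}U(x/\sqrt h)=\mathbb E|x+\sqrt hZ|^q$ solves the heat equation, which gives $U''=qU-xU'$. Hence $U(\lambda z)$ solves the same differential equation as $\psi$, with zero derivative at $0$. Uniqueness completes the proof. ∎

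*Proof of Theorem 3.2.* The listed functions are self-similar, with $b_s=1$ and $b_s=(1+\lambda^2s^2)^{-1/2}$, respectively. Let $\phi_s^{\rm ev}$ and $\phi_s^{\rm od}$ be the even and odd parts of $\phi_s$. Since $\phi_s^{\rm od}(z)=-\frac12\int_0^z\psi_s$, we have $\phi_s^{\rm od}(z)=(a_s/b_s)\,\phi_0^{\rm od}(b_sz)$.

Put $s=\epsilon\|w\|_2$ and $w'=b_sw$. The map $w\mapsto w'$ is injective, and
$$R_P(w)=\frac{a_s}{b_s}\,\ell_P(w')+\mathbb E_P\Big[\phi_s^{\rm ev}(\langle w,x\rangle)-\frac{a_s}{b_s}\,\phi_0^{\rm ev}(\langle w',x\rangle)\Big].$$
The expectation involves no labels, so the right side defines a regularizer in $w'$ that depends only on the input marginal. A minimizer $w$ of $R_P$ has $\ell_P(w)\le\phi(0)$. As $b_s\le1$, convexity gives $\ell_P(w')\le\phi(0)$, so $w'$ is an output.

For every other admissible loss, Lemma C.1 and Theorem 2.4 give the separation, which rules out being a regularization. ∎
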